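# Unstable Zeros Defeat Discounted Safety Policies at Every Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe reinforcement learning often synthesizes robust invariant sets from a discounted Hamilton-Jacobi equation, whose solution tends to the true safety value as the discount factor $\gamma$ tends to one. This paper asks whether the robust invariant set of the resulting *policy* tends to the maximal one. For linear plants with an output constraint, matched disturbances and sufficient control authority, the zeros of the plant decide the answer. Consider first relative degree one. If the plant is minimum phase, every optimal policy loses only $O(1-\gamma)$ of its safety margin. If the plant has an unstable zero, every optimal policy has an empty robust invariant set, for every $\gamma<1$ and however small the disturbance bound is. For single-input plants of any relative degree and $\gamma$ near one, the same criterion decides whether any optimal policy is safe, and an explicit adversary forces the state out of the maximal robust invariant set in $O(1/(1-\gamma))$ steps. A planar example shows that an exactly optimal adversary can miss this failure completely.

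## I. Introduction

Reinforcement learning (RL) is widely used to synthesize safety controllers for systems that are too large for grid-based reachability analysis. A standard tool is the discounted safety equation of Fisac et al. [2], which has been extended to games between control and disturbance [1], [3], [4]. Li et al. [1] associate with each policy $\pi$ a robust invariant set $S_r^\pi$, consisting of the states that $\pi$ keeps safe under all disturbances. They seek the maximal such set $S_r^*$ by policy iteration with $\gamma$ close to one. Their convergence theory is tabular. They then apply the method to continuous systems and test it against a learned adversary.

Existing work on the effect of discounting falls into two groups. The first concerns value functions and their level sets. Discounted safety values converge to the true value [1], [2], and their level sets approximate the reachable set [5]. At a fixed discount they need not be valid barrier functions [6], and the conflict between contraction and soundness is studied in [7]. The second group concerns the closed loop under additive costs. There, under suitable controllability and detectability conditions, optimal policies are stabilizing, at least practically, once the discount factor is close enough to one [8], [9].

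However, these results do not say whether $S_r^\pi$ approaches $S_r^*$ for the policy that is actually learned. With finitely many states and actions it does, because there are finitely many policies and each discounted value converges. In a continuous state space an optimal policy can give up $O(1-\gamma)$ of margin at every step. The question is whether the adversary can accumulate these losses.

This paper answers the question for matched disturbances, the type used in all experiments of [1]. The key idea is a *feint*. The protagonist balances two threats: a disturbance that lowers the margin at once, and a disturbance that leaves the margin high but worsens the future. Discounting credits the protagonist for the high margin, so it accepts a slightly worse future in the second case. An adversary that keeps choosing the second threat gains a little at every step, and an unstable zero lets it continue until safety is lost.

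Unstable zeros are known to destabilize control barrier function filters [10], [11]. In that setting the constraint is respected while the internal state grows. Here the constraint itself is violated, although safe policies exist.

The main contributions are the following.

- For nonlinear systems, we prove that a bounded and unsaturated optimal closed loop can never trade present margin for future safety (Theorem 1).
- For linear plants, we prove a minimum-phase dichotomy for $S_r^\pi$ (Theorems 2 and 3). For relative degree one, we also determine exactly when capping the constraint function restores a nonempty invariant set (Proposition 1).
- We give a stable planar plant for which zero input is safe from the origin, while the greedy policy is unsafe from every state. That policy nevertheless passes a test against an exactly optimal adversary (Proposition 2).

## II. Preliminaries

### A. Safety value functions

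Consider $x_{t+1}=f(x_t,u_t,a_t)$ on $\mathbb R^n$. The map $f$ is continuous, and the control $u$ and disturbance $a$ range over compact sets $\mathcal U$ and $\mathcal A$. The constraint is $h(x)\ge0$, where $h$ is continuous and $\bar h=\sup h<\infty$. Following [1], define

$$V_h^\pi(x)=\inf_{a_0,a_1,\dots}\ \inf_{t\ge0}h(x_t),\qquad V_h^*=\sup_\pi V_h^\pi, \tag{1}$$

where $x_0=x$ and $u_t=\pi(x_t)$. Set $S_r^\pi=\{V_h^\pi\ge0\}$ and $S_r^*=\{V_h^*\ge0\}$. State-feedback adversaries give the same values, because loops can be deleted from any finite trajectory.

### B. Discounted safety policies

For $0<\gamma\le1$, let

$$[MV](x)=\max_{u\in\mathcal U}\inf_{a\in\mathcal A}V(f(x,u,a)),\qquad T_\gamma V=(1-\gamma)h+\gamma\min\{h,MV\}. \tag{2}$$

The functions $T_\gamma^kh$ are continuous in $(x,\gamma)$ and nonincreasing in both $k$ and $\gamma$. Their limit $V_\gamma$ as $k\to\infty$ is upper semicontinuous, possibly with value $-\infty$. Compactness of $\mathcal U$ gives $V_\gamma=T_\gamma V_\gamma$. If $h$ is bounded and $\gamma<1$, then $V_\gamma$ is the unique bounded fixed point and is continuous.

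For $\gamma=1$, a policy attaining $MV_1$ keeps every superlevel set of $V_1$ invariant. Hence $V_1=V_h^*$, and this policy attains the supremum in (1); see also [12]. Exchanging the infima over $k$ and $\gamma$ shows that $V_\gamma\downarrow V_h^*$ as $\gamma\uparrow1$.

From now on $\gamma<1$. Write $W=MV_\gamma$ and $P=\min\{h,W\}$, so that

$$V_\gamma=(1-\gamma)h+\gamma P,\qquad V_h^*\le P\le V_\gamma\le h. \tag{3}$$

**Definition 1 (optimal policies).** An input $u\in\mathcal U$ is *$\varepsilon$-optimal* at $x$ if

$$V_\gamma(f(x,u,a))\ge P(x)-\varepsilon\quad\text{for all }a\in\mathcal A. \tag{4}$$

It is *optimal* if (4) holds with $\varepsilon=0$, and *greedy* if it attains the maximum in $W(x)$. A policy has one of these properties if its input does at every state.

Greedy policies are optimal. In the notation of [1], the optimal policies are exactly the maximizers of $T_h^\pi(V_\gamma)$, with arbitrary tie-breaking. By (3) and (4), every successor $x'$ of $x$ under an optimal input satisfies

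$$\bar h-P(x')\le\gamma^{-1}\big(\bar h-P(x)\big). \tag{5}$$

## III. Feints against Discounted Safety Policies

This section considers systems with matched disturbances,

$$f(x,u,a)=f_0(x)+B(x)(u+a),\qquad \mathcal A=\{a\in\mathbb R^m:a^\top Ea\le1\}, \tag{6}$$

where $E$ is positive definite. For a single input, $\mathcal A$ is any nondegenerate symmetric interval. Let $h=\phi\circ\rho$, where $\rho:\mathbb R^n\to[0,\infty)$ is convex and $\phi$ is continuous and strictly decreasing. Assume that $V_\gamma$ is finite and continuous.

The best margin that an unconstrained input can guarantee for one step is

$$H(x)=\sup_{u\in\mathbb R^m}\min_{a\in\mathcal A}h(f(x,u,a)).$$

Whenever the protagonist settles for less than $H$, the adversary can make strict progress.

**Lemma 1 (feint).** Suppose $W(x)\le h(x)$ and $W(x)<H(x)$. If $u\in\operatorname{int}\mathcal U$ is optimal at $x$, then some successor $x'=f(x,u,a)$ satisfies

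$$W(x')<W(x)\le h(x').$$

All proofs are given in the Appendix. The new state again satisfies $W\le h$, so the feint can be repeated. This severely restricts the sets that an optimal policy can keep invariant.

**Theorem 1 (no precautionary loss of margin).** Let $R$ be compact. Suppose that for each $x\in R$, the input $\pi(x)$ is optimal, lies in $\operatorname{int}\mathcal U$, and has all its successors in $R$. If $c$ is a constant with $c\le H$ on $R$, then

$$h(f(x,\pi(x),a))\ge\min\{h(x),c\}\quad\text{for all }x\in R,\ a\in\mathcal A. \tag{7}$$

In particular, $R$ contains no state with $V_h^*(x)<\min\{h(x),c\}$. These are states where some margin must be given up later, and identifying them is the purpose of reachability analysis.

## IV. Robust Invariant Sets of Optimal Policies for Linear Plants

Consider a controllable and observable plant with $m$ inputs and $m$ outputs,

$$x_{t+1}=Ax_t+B(u_t+a_t),\qquad y_t=Cx_t,\qquad h(x)=\phi(\|Cx\|). \tag{8}$$

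The norm is Euclidean, $\mathcal A$ and $\phi$ are as in Section III, and $\phi(L)=0$. The constraint is therefore $\|y\|\le L$. The set $S_r^*$ is closed, and it is bounded by observability.

Let the plant have relative degree $\nu$. This means that $CA^jB=0$ for $j<\nu-1$ and that $\Gamma=CA^{\nu-1}B$ is invertible. Define

$$d=\max_{a\in\mathcal A}\|\Gamma a\|>0,\qquad A_z=A-B\Gamma^{-1}CA^\nu.$$

The nonzero eigenvalues of $A_z$ are the nonzero zeros of $G(z)=C(zI-A)^{-1}B$. The plant is *minimum phase* if they all lie in the open unit disc. We assume that none lies on the unit circle. Then $G^{-1}$ has an absolutely summable Fourier series on that circle. Let $\kappa$ be the sum of the operator norms of its coefficients.

**Assumption 1 (control authority).** The compact set $\mathcal U$ is convex and contains the ball $\|u\|\le\bar u$ for some $\bar u>\kappa L$. Moreover, $d\le L$.

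The condition $d\le L$ is necessary for $S_r^*\ne\varnothing$. For a sufficiently small disturbance set, a stabilizing linear feedback shows that $S_r^*$ contains a neighborhood of the origin, wherever the zeros lie.

**Theorem 2 (minimum-phase dichotomy).** Let Assumption 1 hold, let $\nu=1$, and let $\gamma\in(0,1)$.

1. If the plant is minimum phase, every optimal policy satisfies $0\in S_r^\pi$ and
$$V_h^\pi(x)\ge V_h^*(x)-\delta_\gamma\quad\text{whenever }V_h^*(x)\ge\delta_\gamma. \tag{9}$$
Here $\delta_\gamma=(\gamma^{-N}-1)\phi(0)$, with $N$ independent of $\gamma$.
2. If the plant is not minimum phase and $V_\gamma$ is finite and continuous, there is $\varepsilon>0$ such that every $\varepsilon$-optimal policy satisfies $S_r^\pi=\varnothing$.

The continuity hypothesis holds for every bounded $\phi$. Thus no bounded, continuous, strictly monotone reshaping of the margin removes the failure.

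**Remark 1 (policy iteration).** Let $h$ be bounded, and suppose that the maxima in Algorithm 1 of [1] are attained. The recursion in the proof of [1, Theorem 3] shows that the discounted value $U_k$ of $\pi_k$ is uniformly within $O(\gamma^k)$ of $V_\gamma$. Since $T_h^{\pi_k}V_\gamma\ge T_h^{\pi_k}U_k=U_k$, the policy $\pi_k$ is $O(\gamma^k)$-optimal. In case 2, therefore, $S_r^{\pi_k}=\varnothing$ for all large $k$, even if $S_r^{\pi_0}=S_r^*$. This does not contradict the tabular results of [1].

At higher relative degree the input has no effect on the next few outputs, which creates many ties among optimal inputs. The next theorem shows that tie-breaking cannot compensate for an unstable zero. It needs no continuity hypothesis.

**Theorem 3 (arbitrary relative degree).** Let Assumption 1 hold, with $m=1$ and $h(x)=L-|Cx|$.

1. If the plant is minimum phase, then for every $\gamma$ some greedy policy satisfies $0\in S_r^\pi$ and (9).
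2. Otherwise there are $\gamma_0<1$ and $K<\infty$ with the following property. For every $\gamma\in[\gamma_0,1)$, every optimal policy and every initial state, the adversary can drive the state out of $S_r^*$ within $K/(1-\gamma)$ steps. In particular, $S_r^\pi=\varnothing$.

Until its last move, this adversary applies the extreme disturbance that makes $|y_{t+\nu}|$ *smaller*.

It is known that a discounted value which is flat on the invariant set can identify that set exactly, at the price of carrying no margin information; see [6, Section 2.3]. A natural compromise is to train with $\min\{h,c\}$ for some $c>0$. This compromise has a sharp threshold.

**Proposition 1 (capped constraint functions).** Let Assumption 1 hold, with $\nu=1$ and $\phi$ bounded. Suppose that the plant is not minimum phase and $S_r^*\ne\varnothing$. Put $c^*=\max V_h^*$. Let $0\le c\le\phi(0)$, and let $\pi$ be optimal for the constraint function $\min\{h,c\}$ at any discount factor.

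1. If $c\le c^*$, then $S_r^\pi\supseteq\{V_h^*\ge c\}\ne\varnothing$.
2. If $c>c^*$, then $S_r^\pi=\varnothing$.

## V. Example

We use the numerical bounds of the double integrator in [1], with different dynamics:

$$\eta_{t+1}=u_t+a_t,\qquad y_{t+1}=u_t+a_t-2\eta_t, \tag{10}$$

where $|u|\le1$, $|a|\le\frac12$ and $h=2-|y|$. The plant is stable, with $G(z)=(z-2)/z^2$ and $\kappa=1$. Its actuator is weaker than Assumption 1 requires, but it can be analyzed directly.

**Proposition 2 (a failure missed by an optimal adversary).** For (10), $S_r^*=\{|\eta|\le1,\ |y|\le2\}$. The input $u\equiv0$ attains $V_h^*(0)=\frac12$. For every $\gamma\in(0,1)$ and every greedy policy $\pi$, the following hold.

1. $V_h^\pi\le-\frac12$ everywhere. The adversary only needs to hold one extreme disturbance and then reverse it once. If $\gamma\ge\frac23$, the violation occurs by time $3/(1-\gamma)$.
2. Let $\mu(x)=-\frac12$ for $\eta\ge0$ and $\mu(x)=\frac12$ otherwise. Then $\mu(x)$ minimizes $V_\gamma(f(x,\pi(x),\cdot))$ at every state. Nevertheless, the trajectory of $(\pi,\mu)$ from the origin satisfies $h\ge\frac12$ forever.

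A test against this exact best response thus reports the best achievable margin for a policy that is safe nowhere. Short tests also miss the failure. By (5), no violation from the origin is possible before time $\ln(4/3)/\ln(1/\gamma)$, so the order $1/(1-\gamma)$ is exact.

**Remark 2 (sharpness of the authority threshold).** Give (10) general bounds $|u|\le\bar u$, $|a|\le\bar a$ and $|y|\le L$. From the origin, $|\eta|\le\bar u+\bar a$ always holds. On this range, the feedback $u=\bar u\eta/(\bar u+\bar a)$ shows that $W\ge\phi(\bar u+3\bar a)$. By (3), (4) and induction, every optimal policy keeps $|y|\le\bar u+3\bar a$. If $\bar u<\kappa L$ and $\bar a$ is small, then $0\in S_r^\pi$. Hence $\kappa L$ in Theorem 2 cannot be replaced by a smaller multiple. In this plant, strengthening the actuator turns a safe optimal policy into an unsafe one.

**Remark 3 (limitation).** The results do not cover unmatched disturbances or zeros on the unit circle. With several inputs, they require relative degree one and an ellipsoidal disturbance set. They concern exact or uniformly accurate solutions of (2). A less accurate neural policy may behave differently.

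## VI. Conclusion

This paper has shown that convergence of the discounted safety value does not imply convergence of the robust invariant set of its policy. For linear plants with matched disturbances and sufficient control authority, minimum phase separates a vanishing loss of margin from a total loss of robust safety. In the second case, raising the discount factor only postpones the violation, and a test against an optimal adversary need not reveal it.

## Appendix

### A. Proof of Lemma 1

Put $b=W(x)=P(x)$ and $F(a)=f(x,u,a)$ for $a\in\mathbb R^m$. Optimality gives $\min_{\mathcal A}V_\gamma\circ F=b$, so $h\circ F\ge b$ on $\mathcal A$. It remains to find a successor with $W<b$.

Suppose instead that $W\circ F\ge b$ on $\mathcal A$. Then (3) gives

$$V_\gamma(F(a))>b\quad\text{whenever }a\in\mathcal A\text{ and }h(F(a))>b. \tag{11}$$

Hence the compact set $\mathcal C=\{a\in\mathcal A:h(F(a))=b\}$ is nonempty. It is the set on which the convex function $g=\rho\circ F$ attains its maximum $s$ over $\mathcal A$.

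Since $H(x)>b$, there is $e\in\mathbb R^m$ with $g(a+e)<s$ for all $a\in\mathcal A$. By convexity,

$$g(a+\tau e)<s\quad\text{for all }a\in\mathcal A,\ 0<\tau\le1. \tag{12}$$

Let $p$ be a subgradient of $g$ at $a\in\mathcal C$. Then $p^\top(a'-a)\le0$ for all $a'\in\mathcal A$, and $p^\top e<0$. Thus $p$ is a nonzero outer normal of $\mathcal A$ at $a$, so it is a positive multiple of $Ea$. By compactness, there is $\theta>0$ with $a^\top Ee<-\theta$ on $\mathcal C$.

Now take $\tau>0$ small and $a\in\mathcal A$.

- If $a^\top Ee\le-\theta$, then $(a+\tau e)^\top E(a+\tau e)\le1-2\tau\theta+\tau^2e^\top Ee\le1$. By (11) and (12), $V_\gamma(F(a+\tau e))>b$.
- The points with $a^\top Ee\ge-\theta$ form a compact set disjoint from $\mathcal C$, so $V_\gamma\circ F>b$ there. By uniform continuity, $V_\gamma(F(a+\tau e))>b$ for all of them.

Since $F(a+\tau e)=f(x,u+\tau e,a)$ and $u+\tau e\in\mathcal U$, we obtain $W(x)>b$, a contradiction. ∎

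### B. Proof of Theorem 1

The set $R'=\{x\in R:W(x)\le h(x)\}$ is compact. If it is nonempty, let $x$ minimize $W$ on it. If $W(x)<c$, Lemma 1 gives a point of $R'$ with smaller $W$, which is impossible. Thus $W\ge c$ on $R'$, while $W>h$ on $R\setminus R'$. Therefore $P\ge\min\{h,c\}$ on $R$. Every successor satisfies $h(x')\ge V_\gamma(x')\ge P(x)$, which proves (7). ∎

### C. Two lemmas on linear plants

Write $v_t=CA^\nu x_t+\Gamma u_t$, so that $y_{t+\nu}=v_t+\Gamma a_t$. The symmetry of $\mathcal A$ and the parallelogram law give

$$\max_{a\in\mathcal A}\|v+\Gamma a\|^2\ge\|v\|^2+d^2. \tag{13}$$

The first lemma is a standard stable-inversion estimate; compare [13].

**Lemma 2 (safe trajectories do not saturate).** Under Assumption 1, there are $u_1<\bar u$ and $N\in\mathbb N$ with the following property. Let $(x_t)$ be a bounded solution of $x_{t+1}=Ax_t+Bw_t$, with $w_t\in\mathbb R^m$ and $\|y_t\|\le L$ for $t\ge\nu$.

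- If $x_0\in S_r^*$, then $\|w_t\|\le u_1$ for $t\ge N$.
- If $x_0=0$, then $\|w_t\|\le u_1$ for all $t$.

For a minimum-phase plant, boundedness need not be assumed.

*Proof.* We have

$$x_{t+1}=A_zx_t+B\Gamma^{-1}y_{t+\nu},\qquad w_t=\Gamma^{-1}(y_{t+\nu}-CA^\nu x_t). \tag{14}$$

For a minimum-phase plant, this shows that $(x_t)$ is bounded.

In general, let $\Pi_s$ and $\Pi_u$ be the stable and unstable spectral projections of $A_z$. Solve the stable part forward and the unstable part backward in time. Boundedness gives

$$x_t=A_z^t\Pi_sx_0+\sum_{0\le k<t}A_z^{t-k-1}\Pi_sB\Gamma^{-1}y_{k+\nu}-\sum_{k\ge t}A_z^{t-k-1}\Pi_uB\Gamma^{-1}y_{k+\nu},$$

where negative powers are taken on the unstable subspace. Substitution in (14) yields

$$w_t=-\Gamma^{-1}CA^\nu A_z^t\Pi_sx_0+\sum_{k\ge0}g_{t-k}\,y_{k+\nu}.$$

Here the $g_j$ are the Fourier coefficients of $z^{-\nu}G(z)^{-1}$, the transfer function of (14). The sum has norm at most $\kappa L$. The first term vanishes for $x_0=0$ and tends to zero uniformly on $S_r^*$. Any $u_1\in(\kappa L,\bar u)$ therefore works. ∎

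**Lemma 3 (unstable zeros cost margin).** If the plant is not minimum phase, then $V_h^*(x)<\phi(d)$ for all $x$.

*Proof.* Otherwise some policy keeps $\|y_t\|\le d$ from some $x_0$, under all disturbances. Its trajectories are bounded by observability. By (13), $v_t=0$ along all of them, so $x_{t+1}=A_zx_t+Ba_t$.

Take a left eigenvector $p^*A_z=\lambda p^*$ with $|\lambda|>1$. Since $(A_z,B)$ is controllable, some $a\in\mathcal A$ has $p^*Ba\ne0$. The disturbance sequences $(a,0,0,\dots)$ and $(0,0,\dots)$ give values of $p^*x_t$ that differ by $\lambda^{t-1}p^*Ba$. This contradicts boundedness. ∎

### D. Proof of Theorem 2

By (13), $H\equiv\phi(d)$. In particular, $V_h^*\le\phi(d)$.

*Part 1.* Let $c=V_h^*(x_0)-\delta_\gamma\ge0$, with $N$ from Lemma 2. We show that $P(x_t)\ge c$ along every trajectory of $\pi$. For $t\le N$, (3) and (5) give

$$P(x_t)\ge\gamma^{-t}V_h^*(x_0)-(\gamma^{-t}-1)\phi(0)\ge c.$$

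Let $t>N$, and assume the claim at earlier times. Then $h(x_t)\ge V_\gamma(x_t)\ge P(x_{t-1})\ge c$, so all outputs up to time $t$ have norm at most $L$.

Consider continuing from $x_t$ with the feedback $u=-\Gamma^{-1}CAx$. All later outputs then have norm at most $d\le L$. Lemma 2 bounds $\|u_k+a_k\|$ by $u_1$ for all $k\ge t$ and all disturbances. Taking $a_k=0$ shows that this feedback is admissible. Hence

$$W(x_t)\ge[MV_h^*](x_t)\ge\phi(d)\ge c,$$

and $P(x_t)\ge c$. Since $h\ge P$, (9) follows.

For $x_0=0$, the same feedback is admissible from the start. Thus $V_h^*(0)\ge\phi(d)\ge0$, and the argument applies with $N=0$.

*Part 2.* Suppose there are $\varepsilon_k$-optimal policies $\pi_k$ with $\varepsilon_k\to0$ and $S_r^{\pi_k}\ne\varnothing$. Let $R_k$ be the set of states that $\pi_k$ can reach from $S_r^{\pi_k}$ at times $t\ge N$. This is a nonempty subset of $S_r^*$ and is invariant under $\pi_k$. Lemma 2, with the current disturbance set to zero, gives $\|\pi_k\|\le u_1$ on $R_k$.

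Let $R$ be the set of subsequential limits of sequences $x^k\in R_k$. It is nonempty and compact. For each $x\in R$, choose a subsequence along which $x^k\to x$ and $\pi_k(x^k)$ converges, and call the latter limit $\pi(x)$. By continuity, $\pi(x)$ is optimal, has norm at most $u_1$, and has all its successors in $R$.

Theorem 1 now gives $\|y_{t+1}\|\le\max\{\|y_t\|,d\}$ on $R$ for all disturbances. By (13), the choice $a_t=0$ yields

$$\|y_{t+1}\|^2\le\max\{\|y_t\|,d\}^2-d^2.$$

After finitely many such steps we reach a state with $\|y\|\le d$. From that state, $\pi$ keeps $\|y\|\le d$ under all disturbances. This contradicts Lemma 3. ∎

### E. Proof of Theorem 3

*Part 1.* Let $h_j(x)=L-|CA^jx|$. Then $h_j(f(x,u,a))=h_{j+1}(x)$ for $j\le\nu-2$. Use tildes for the problem with constraint function $\tilde h=h_{\nu-1}$. Set $\Lambda(p,q)=(1-\gamma)p+\gamma\min\{p,q\}$ and

$$DU=\Lambda(h_0,\Lambda(h_1,\dots,\Lambda(h_{\nu-2},U)\dots)),$$

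with $D$ the identity if $\nu=1$.

For fixed $x$, the value $[DU](f(x,u,a))$ is a continuous nondecreasing function of $U(f(x,u,a))$. It follows that $T_\gamma D=D\tilde T_\gamma$. Induction also gives $T_\gamma^{\nu-1}h=D\tilde h$. Hence $V_\gamma=D\tilde V_\gamma$, and any policy greedy for $\tilde V_\gamma$ is greedy for $V_\gamma$.

The output $CA^{\nu-1}x$ has relative degree one, and $V_{\tilde h}^*\ge V_h^*$. Apply the proof of Theorem 2, Part 1, to $\tilde h$, using Lemma 2 and the feedback $-\Gamma^{-1}CA^\nu x$. It gives

$$h(x_{t+\nu-1})=\tilde h(x_t)\ge V_h^*(x_0)-\delta_\gamma$$

whenever the right side is nonnegative, and $\tilde h(x_t)\ge0$ if $x_0=0$. The first $\nu-1$ outputs do not depend on the policy, so their margins are at least $V_h^*(x_0)$.

*Part 2.* Write $\mathcal A=[-\bar a,\bar a]$ and $J=L-V_\gamma$. The function $J$ is convex, because $T_\gamma$ preserves concavity. We may assume $x_0\in S_r^*$.

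**Choice of constants.** By Lemma 3 and upper semicontinuity, there is $\sigma\in(0,d/2]$ with $V_h^*<L-d-2\sigma$ on $S_r^*$. The compact sets $\{x\in S_r^*:V_\gamma(x)\ge L-d-2\sigma\}$ decrease to the empty set as $\gamma\uparrow1$. We can therefore choose $\gamma_0$ such that, for $\gamma\ge\gamma_0$,

$$d+2\sigma\le J\le L\ \text{ on }S_r^*,\qquad(\gamma^{-\nu}-1)L\le d. \tag{15}$$

**The adversary.** If one of $\pm\bar a$ takes the state out of $S_r^*$, the adversary uses it. Otherwise it chooses the sign for which $|y_{t+\nu}|=\big||v_t|-d\big|$.

Suppose $x_0,\dots,x_\tau\in S_r^*$. Put $J_t=J(x_t)$ and $e_t=J_t-|y_t|\ge0$. We will bound $\tau$.

**Outputs stay below the value.** From $J\ge|Cx|$ and $J\ge\gamma(L-W)$, induction gives $J(x)\ge\gamma^j|CA^jx|$ for $j\le\nu-1$. Apply this to the successors of $x_t$ and use (4):

$$\gamma^{\nu-1}(|v_t|+d)\le L-P(x_t)\le J_t/\gamma.$$

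Together with (15), this gives, for $t<\tau$,

$$|y_{t+\nu}|\le\max\{d,\gamma^{-\nu}J_t-2d\}\le J_t-2\sigma. \tag{16}$$

**Slack raises the value.** We claim that

$$N\le t<\tau,\quad e_t>0\quad\Longrightarrow\quad J_{t+1}=J_t+\tfrac{1-\gamma}{\gamma}e_t. \tag{17}$$

Both extreme successors $x^\pm$ of $x_t$ lie in $S_r^*$. Continue from them with a policy $\pi^*$ attaining $V_h^*$, and let $Y\subseteq S_r^*$ be the set of states so reachable, including $x^\pm$. Lemma 2 gives $|u_t\pm\bar a|\le u_1$ and $|\pi^*|\le u_1$ on $Y$. In particular, $u_t\in\operatorname{int}\mathcal U$.

Choose a gain $Q$ with $A+BQ$ stable. Choose an invariant ellipsoid $\mathcal E$ of $A+BQ$ on which $|Q\xi|\le\bar u-u_1$. The input $\pi^*(z)+Q\xi$ at $z+\xi$ keeps the bounded set $Y+\mathcal E$ invariant. Hence $J\le L-V_h^*<\infty$ near $x^\pm$. The convex function $\psi(w)=J(Ax_t+Bw)$ is therefore finite and continuous on a neighborhood of $[u_t-\bar a,u_t+\bar a]$.

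Since $e_t>0$, we have $P(x_t)=W(x_t)$. Thus $u_t$ minimizes $\max\{\psi(u-\bar a),\psi(u+\bar a)\}$. If the two values differed, a small shift toward the endpoint with the smaller value would reduce the maximum. They are therefore equal, and $J_{t+1}=L-W(x_t)$. Substituting in (3) proves (17).

**Slack eventually persists.** Suppose $N+\nu\le s\le\tau$ and $e_s<\sigma$. By (16), $J_s<J_{s-\nu}-\sigma$. By (17), some $t\in[s-\nu,s)$ must have $e_t=0$. The first such time $s'$ satisfies

$$e_{s'}=0,\qquad J_{s'}\ge J_{s-\nu}>J_s+\sigma.$$

Let $k=\lceil L/\sigma\rceil$. If $s\ge N+\nu k$, we can repeat this step $k$ times and obtain a value $J>L$, contrary to (15). Thus $e_s\ge\sigma$ for $N+\nu k\le s\le\tau$. From then on, (17) raises $J$ by at least $(1-\gamma)\sigma$ per step. Consequently,

$$\tau\le N+\nu k+\frac{L}{\sigma(1-\gamma)},$$

and $K=N+\nu k+1+L/\sigma$ suffices. ∎

### F. Proof of Proposition 1

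For the capped problem, $\bar h=c$ and the undiscounted value is $\min\{V_h^*,c\}$. If $V_h^*(x_0)\ge c$, then $P(x_0)=c$ by (3), and (5) keeps $P=c$ forever. This proves Part 1.

For Part 2, write $c=\phi(\ell)$ and $\ell'=\max\{\ell,d\}$. The capped constraint function is $\phi\circ\rho$ with the convex function $\rho(x)=\max\{\|Cx\|,\ell\}$. Its safe set is unchanged, and $H\equiv\phi(\ell')$.

Suppose $S_r^\pi\ne\varnothing$. The construction in Theorem 2, Part 2, gives a compact invariant set on which $\|y_{t+1}\|\le\max\{\|y_t\|,\ell'\}$. By (13), zero disturbances lead to a state with $\|y\|\le\ell'$. That state has $V_h^*\ge\min\{c,\phi(d)\}$. This exceeds $c^*$ by Lemma 3, a contradiction. ∎

### G. Proof of Proposition 2

**The undiscounted problem.** Suppose a policy keeps $|y|\le s$. Let $q\ge\frac12$ be the supremum of $|\eta|$ over its reachable states. At each such state,

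$$|u|+\tfrac12\le q,\qquad 2|\eta|-|u|+\tfrac12\le s.$$

Adding these and taking the supremum gives $s\ge q+1$. Hence $V_h^*\le\frac12$, and safety requires $|\eta_0|\le1$. Conversely, $u=\eta/2$ keeps $\{|\eta|\le1,|y|\le2\}$ invariant, and $u\equiv0$ keeps $|y|\le\frac32$ from the origin.

**Greedy inputs.** The function $\omega=2-W$ depends only on $\eta$. It is finite, convex and even, so it is nondecreasing in $|\eta|$. With $J=2-V_\gamma$,

$$J(\eta,y)=(1-\gamma)|y|+\gamma\max\{|y|,\omega(\eta)\}.$$

The feedback $u=2\eta/3$ shows that $\omega\le\frac52$ for $|\eta|\le\frac32$.

Fix $\eta\ge0$; the other case is symmetric. Let $\psi(w)=J(w,w-2\eta)$. A greedy input $u$ minimizes $\max\{\psi(u-\frac12),\psi(u+\frac12)\}$. By convexity, $\psi(u+\frac12)>\psi(u-\frac12)$ forces $u=-1$, and the opposite strict inequality forces $u=1$. The formula for $J$ shows that $u>2\eta$ would give the first inequality and $u<0$ the second. Both are contradictions. Therefore

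$$0\le u\le2\eta,\qquad\psi(u+\tfrac12)\le\psi(u-\tfrac12)=\omega(\eta), \tag{18}$$

and the two values of $\psi$ are equal if $u<1$.

*Part 1.* Let $\eta_0\ge0$ and hold $a=\frac12$. Then $\eta_t\in[\frac12,\frac32]$ for $t\ge1$. Write $\omega_t=\omega(\eta_t)$.

If $t\ge1$ and $u_t<1$, then $v_t=u_t-2\eta_t<0$ and $\omega_t\ge|v_t|+\frac12>\frac12$. Thus

$$|y_{t+1}|=\big||v_t|-\tfrac12\big|\le\max\{\tfrac12,\omega_t-1\}<\omega_t.$$

Equality in (18) gives $J(x_{t+1})=\omega_t$, and so

$$\omega_{t+1}=\omega_t+\tfrac{1-\gamma}{\gamma}\big(\omega_t-|y_{t+1}|\big)\ge\omega_t+\tfrac{1-\gamma}{\gamma}\min\{1,\omega_t-\tfrac12\}. \tag{19}$$

Since $\omega_t\le\frac52$, there is a first time $t^*\ge1$ with $u_{t^*}=1$. Then $\eta_{t^*+1}=\frac32$. Reversing the disturbance at that state gives $y_{t^*+2}\le1-\frac12-3=-\frac52$.

Now let $\gamma\ge\frac23$. The input bound gives $\omega(\eta)\ge2\eta-\frac12$. If $u_1\le\frac12$, then $\omega_1\ge2\eta_1-u_1+\frac12\ge1$. Otherwise $\omega_1\ge\gamma\,\omega(u_1+\frac12)\ge\frac32\gamma\ge1$. By (19), $(t^*-1)\frac{1-\gamma}{2\gamma}\le\frac32$, so $t^*+2\le3/(1-\gamma)$.

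*Part 2.* By (18), $\mu$ is an exact best response. If $0\le\eta\le\frac12$, the successor under $(\pi,\mu)$ satisfies $|\eta'|=|u-\frac12|\le\frac12$ and $|y'|=2\eta-u+\frac12\le\frac32$. Symmetry and induction complete the proof. ∎

## References

[1] Z. Li, C. Hu, S. E. Li, J. Cheng, and Y. Wang, "Robust safe reinforcement learning under adversarial disturbances," arXiv:2310.07207, 2023.

[2] J. F. Fisac, N. F. Lugovoy, V. Rubies-Royo, S. Ghosh, and C. J. Tomlin, "Bridging Hamilton-Jacobi safety analysis and reinforcement learning," in *Proc. ICRA*, 2019.

[3] K.-C. Hsu, D. P. Nguyen, and J. F. Fisac, "ISAACS: Iterative soft adversarial actor-critic for safety," in *Proc. L4DC*, 2023.

[4] J. Wang, H. Hu, D. P. Nguyen, and J. F. Fisac, "MAGICS: Adversarial RL with minimax actors guided by implicit critic Stackelberg for convergent neural synthesis of robot safety," arXiv:2409.13867, 2024.

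[5] A. K. Akametalu, S. Ghosh, J. F. Fisac, and C. J. Tomlin, "A minimum discounted reward Hamilton-Jacobi formulation for computing reachable sets," arXiv:1809.00706, 2018.

[6] J. J. Choi, D. Lee, B. Li, J. P. How, K. Sreenath, S. L. Herbert, and C. J. Tomlin, "A forward reachability perspective on control barrier functions and discount factors in reachability analysis," arXiv:2310.17180, 2023.

[7] "Pick two: Soundness, depth, and contraction in learned Hamilton-Jacobi safety values," arXiv:2612.35355, 2026.

[8] R. Postoyan, L. Buşoniu, D. Nešić, and J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. Automatic Control*, vol. 62, no. 6, 2017.

[9] V. Gaitsgory, L. Grüne, and N. Thatcher, "Stabilization with discounted optimal control," *Systems & Control Letters*, vol. 82, 2015.

[10] S. S. Mousavi, P. Mestres, and A. D. Ames, "Stability analysis in multi-constraint safety filters for linear systems," arXiv:2606.15942, 2026.

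[11] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames, "Regions of attraction of CBF-based safety filters for stable planar linear systems," arXiv:2610.21221, 2026.

[12] D. P. Bertsekas, "Infinite-time reachability of state-space regions by using feedback control," *IEEE Trans. Automatic Control*, vol. 17, no. 5, 1972.

[13] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Automatic Control*, vol. 41, no. 7, 1996.
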